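\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title{A Stationary Criterion for Finite Codimensional Controllability\\ at a Prescribed Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, L\"u and Zhang characterized the finite codimensional exact controllability of $y_t=Ay+F(t)y+B(t)u$ at time $T$ by an observability inequality with a compact remainder. In reflexive Banach spaces and for $L^p$ controls with $1<p\le\infty$, we show that it is also equivalent to a pair of multiplier inequalities for two time-dependent equivalent norms. Our main point is that these norms can be chosen independent of time when $F$ and $B$ are constant modulo compact operators. Finite codimensional controllability at the given time $T$ is then decided by two stationary inequalities, in which $T$ is a coefficient. In Hilbert spaces they can be taken to be linear Lyapunov inequalities. For autonomous systems, the criterion gives the minimal control time also for unbounded admissible control operators. It does so for $L^1$ controls too, if the spaces are Hilbert spaces, the control operator is bounded and the semigroup is onto.
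\end{abstract}

\section{Introduction}

Many evolution equations are controllable only after a minimal time, and a complete test for controllability has to detect this time. In this paper we look for such a test among inequalities that involve the coefficients of the equation but not its solutions. We work with finite codimensional exact controllability, a notion due to Liu, L\"u and Zhang \cite{LLZ1}.

Throughout, $Y$ and $U$ are reflexive Banach spaces, and $A$ generates a $C_0$-semigroup on $Y$. We fix $T>0$ and $p\in(1,\infty]$, and $q\in[1,\infty)$ is the conjugate exponent of $p$. Norms are denoted by $|\cdot|$, and $C$ is a constant that may change from line to line. Given $F\in L^\infty(0,T;\cL(Y))$ and $B\in L^\infty(0,T;\cL(U;Y))$, we study the mild solutions of
\begin{equation}\label{sys}
y_t=Ay+F(t)y+B(t)u\quad\text{in }(0,T],\qquad y(0)=0,
\end{equation}
with $u\in L^p(0,T;U)$. It is convenient to write the adjoint equation in reversed time:
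\begin{equation}\label{adj}
w_t=A^*w+F(T-t)^*w\quad\text{in }(0,T],\qquad w(0)=w_0\in Y^*.
\end{equation}

\begin{definition}
A set $M\subset Y$ is \emph{finite codimensional} if, for some $x_0$ in its closed convex hull, the closed span of $M-x_0$ has finite codimension and the closed convex hull of $M-x_0$ has nonempty interior in that span. System \eqref{sys} is \emph{finite codimensional exactly controllable} at time $T$ if the space of all final states $y(T)$ has finite codimension in $Y$.
\end{definition}

The first notion is the standard hypothesis ensuring a nontrivial multiplier in Pontryagin's maximum principle with endpoint constraints \cite{LY}. Fix a bounded subset of $L^p(0,T;U)$ whose closed convex hull has an interior point, and let $M$ be the set of final states produced by these controls. The following result is \cite[Theorem 2.1]{LLZ1} for Hilbert spaces, and \cite[Theorems 3.1--3.3]{LLZ2} for reflexive spaces.

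\begin{theorem}[Liu, L\"u and Zhang]\label{known}
These four statements are equivalent.

{\bf (1)} $M$ is finite codimensional in $Y$.

{\bf (2)} System \eqref{sys} is finite codimensional exactly controllable at time $T$.

{\bf (3)} $|w_0|\le C\|B(T-\cdot)^*w\|_{L^q(0,T;U^*)}$ for all $w_0$ in a finite codimensional subspace of $Y^*$.

{\bf (4)} For some compact operator $G$ from $Y^*$ into a Banach space,
\[
|w_0|\le C\big(\|B(T-\cdot)^*w\|_{L^q(0,T;U^*)}+|Gw_0|\big),\qquad\forall\,w_0\in Y^*.
\]
\end{theorem}

Later work carried this theorem over to abstract optimization problems \cite{LLZZ}, studied when the remainder in (4) can be removed \cite{DO}, and obtained an analogue for null controllability \cite{Ol}. All these results rest on estimates for the solutions of the adjoint equation over a time interval.

Two stationary methods are commonly used to prove such estimates. The first is the multiplier method \cite{Ko94}. For waves, Miller \cite{Mi02} characterized the geometric control condition of \cite{BLR} by escape functions, and showed that first order differential multipliers may miss the optimal time. The second is the resolvent method of Burq and Zworski \cite{BZ} and Miller \cite{Mi05}. For skew-adjoint $A$, the estimate
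\[
|\phi|^2\le\mu^2|(A^*-i\xi)\phi|^2+C|B^*\phi|^2,\qquad\xi\in\R,
\]
gives exact controllability for $T>\pi\mu$. Controllability implies this estimate for some $\mu$, but the time is lost in the round trip. Extensions to other generators, under further assumptions, are in \cite{JZ,HHO,HS}. The Lyapunov equations for exponentially weighted Gramians \cite{Ko97} and the renormed Hautus test of Grabowski and Callier \cite{GC} are also stationary, but the control time does not appear in them.

We prove that both methods are necessary as well as sufficient \emph{at the same time $T$}, provided that one is allowed to change the norm. This holds for every generator $A$, when $F$ and $B$ are constant modulo compact operators; the resolvent version is for Hilbert spaces. The sufficiency proofs follow classical lines. The necessity is the new part, and to our knowledge it is new even for the exact controllability of unitary groups.

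The results are stated in Section 2, illustrated in Section 3 and proved in Section 4.

\section{Main results}

For a norm $\|\cdot\|$ on $Y^*$, convexity ensures the existence of the one-sided derivative
\[
\partial\|\phi\|^q[\psi]=\lim_{h\downarrow0}\frac{\|\phi+h\psi\|^q-\|\phi\|^q}{h}.
\]
Hilbert spaces are identified with their duals, and adjoints always refer to the original inner products. The stationary criteria require the following condition, which holds for both examples of \cite{LLZ1}.

\medskip
\noindent{\bf (H)} There are $F_0\in\cL(Y)$ and $B_0\in\cL(U;Y)$ such that $F(t)-F_0$ and $B(t)-B_0$ are compact for a.e.\ $t$. We then put $A_0=A+F_0$.
\medskip

Below, $G$ is a compact operator on $Y^*$. A formula containing $\pm$ stands for two inequalities, one for each sign.

\begin{theorem}\label{main}
Assertions {\rm(1)--(4)} are equivalent to the following one.

{\bf (5)} There are $G$ and norms $|\cdot|_{\pm,t}$ on $Y^*$, equivalent to $|\cdot|$ uniformly in $t\in[0,T]$, such that for each solution of \eqref{adj} the functions $t\mapsto|w(t)|_{\pm,t}^q$ are absolutely continuous and
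\[
\pm T\frac{d}{dt}|w|_{\pm,t}^q+|B(T-t)^*w|^q+|Gw|^q\ \ge\ |w|_{+,t}^q+|w|_{-,t}^q\qquad\text{a.e.\ in }(0,T).
\]

\noindent If {\rm(H)} holds, they are also equivalent to:

{\bf (6)} There are $G$ and equivalent norms $|\cdot|_\pm$ on $Y^*$ such that
\[
\pm T\,\partial|\phi|_\pm^q[A_0^*\phi]+|B_0^*\phi|^q+|G\phi|^q\ \ge\ |\phi|_+^q+|\phi|_-^q,\qquad\forall\,\phi\in\cD(A^*).
\]

\noindent If {\rm(H)} holds and $Y,U$ are Hilbert spaces, they are also equivalent to:

{\bf (7)} There are $G$ and bounded, self-adjoint, coercive operators $P_\pm$ on $Y$ such that
\[
\pm2T\re(P_\pm\phi,A_0^*\phi)+|B_0^*\phi|^2+|G\phi|^2\ \ge\ \big((P_++P_-)\phi,\phi\big),\qquad\forall\,\phi\in\cD(A^*).
\]

\noindent If {\rm(H)} holds and $Y,U$ are complex Hilbert spaces, they are also equivalent to:

{\bf (8)} There are $G$, an equivalent inner product $(\cdot,\cdot)_*$ on $Y$, and $\mu>0$ with $\pi\mu<T$, such that for all $\phi\in\cD(A^*)$ and $\xi\in\R$,
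\begin{align}
|\re(A_0^*\phi,\phi)_*|&\le C|\phi|\big(|B_0^*\phi|+|G\phi|\big),\label{cons}\\
|\phi|_*&\le\mu\,|(A_0^*-i\xi)\phi|_*+C\big(|B_0^*\phi|+|G\phi|\big).\label{res}
\end{align}

\noindent In {\rm(5)--(8)} one can take $G$ of finite rank. With $G=0$, assertion {\rm(5)} characterizes exact controllability at time $T$, and so do {\rm(6)--(8)} if $F\equiv F_0$ and $B\equiv B_0$.
\end{theorem}

In the sense of quadratic forms, (7) is the linear system of inequalities
\[
\pm T(A_0P_\pm+P_\pm A_0^*)+B_0B_0^*+G^*G\ \ge\ P_++P_- .
\]
The sum $|w|_+^q+|w|_-^q$ plays the role of an energy. The ratio $|w|_+^q/(|w|_+^q+|w|_-^q)$ is an escape function: it lies in $(0,1)$ and grows at rate at least $1/T$ while $B_0^*w$ and $Gw$ vanish. Assertion (5) is elementary; the difficulty is to remove the dependence on $t$ without enlarging $T$.

The criterion extends to boundary control. Let $F=0$, and let $B$ be a constant, possibly unbounded, \emph{admissible} operator. This means that $B^*\in\cL(\cD(A^*);U^*)$ and
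\[
\int_0^1|B^*e^{tA^*}\phi|^q\,dt\le C|\phi|^q,\qquad\forall\,\phi\in\cD(A^*).
\]
The solutions of \eqref{sys} are then defined by transposition. Let $T_p\in[0,\infty]$ be the infimum of the times at which the system is finite codimensional exactly controllable with $L^p$ controls.

\begin{theorem}\label{adm}
Let $F=0$, let $B$ be admissible, and put $A_0=A$, $B_0=B$. Then {\rm(6)} holds if and only if $T>T_p$. If $Y,U$ are Hilbert spaces and $p=2$, the same is true of {\rm(7)}. One can take $G$ of finite rank. With $G=0$, these statements hold with the minimal time of exact controllability in place of $T_p$.
\end{theorem}

For unbounded $B$, the criterion does not decide what happens at $T=T_p$. For instance, $y_t+y_x=0$ on $(0,1)$ with $y(t,0)=u(t)$ is exactly controllable in $L^2(0,1)$ at $T=T_2=1$, where (7) fails.

Our last result concerns the endpoint $p=1$, which is excluded in \cite{LLZ1,LLZ2}. We define $T_1$ in the same way, using $L^1$ controls.

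\begin{theorem}\label{one}
Let $Y,U$ be Hilbert spaces, $F=0$ and $B\in\cL(U;Y)$. Assume that $e^{tA}$ is onto for all $t>0$. Then $T_1=T_p$ for all $p\in(1,\infty]$. Hence {\rm(7)} holds if and only if $T>T_1$.
\end{theorem}

Surjectivity is needed here. The heat equation with $B=I$ has $T_2=\infty$ by \cite[Proposition 3.2]{LLZ1}, but it has $T_1=0$. Indeed, for small $\e$ the control $\e^{-1}\chi_{(T-\e,T)}z$ has $L^1$ norm $|z|$ and reaches $z$ up to an error $|z|/2$, and this step can be iterated.

\section{Three examples}

\noindent{\bf The wave equation.} Let $\Omega\subset\R^N$ be a smooth bounded domain and $\omega\subset\Omega$ an open set. For $a\in L^\infty(\Omega\times(0,T))$, consider
\[
y_{tt}-\Delta y+a(x,t)y=\chi_\omega u,\qquad y|_{\partial\Omega}=0,
\]
in $Y=H^1_0(\Omega)\times L^2(\Omega)$. Condition (H) holds with $A_0$ the generator of the free wave group. Under the geometric control condition at time $T$, the free equation is exactly controllable \cite{BLR}. By Theorem \ref{main}, there are then operators $P_\pm$, independent of $a$, that satisfy (7) with $G=0$ and with this very $T$. So operator multipliers always reach the geometric control time, unlike the differential multipliers discussed in \cite{Mi02}.

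This single pair $P_\pm$ certifies (1)--(4) for every bounded potential. It does not certify exact controllability, which can fail for time-dependent potentials \cite{LiLZ}. This is why the last claim of Theorem \ref{main} asks for constant coefficients.

\medskip
\noindent{\bf A family of oscillators.} The change of norm cannot be avoided, even for unitary groups. Take
\[
Y=\ell^2\times\ell^2,\qquad U=\ell^2,\qquad A(y,z)=(z,-y),\qquad Bu=(0,u).
\]
The system consists of identical controlled harmonic oscillators, so it is exactly controllable at every $T>0$. Let $(e_j)$ be the canonical basis of $\ell^2$ and $\phi_j=(e_j,0)$. Then $B^*\phi_j=0$, $G\phi_j\to0$ and $A^*\phi_j=(0,e_j)$.

In the original inner product, \eqref{res} with $\xi=0$ gives $\mu\ge1$, so (8) requires $T>\pi$. Similarly, if $P_++P_-=cI$, then $\|P_+-\frac c2I\|\le\frac c2$, and testing (7) on $\phi_j$ gives $T\ge1$.

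\medskip
\noindent{\bf The midpoint scheme.} Since (7) is algebraic, it passes to time-discrete equations. Here it is the necessity of (7) that is used.

\begin{proposition}
Let $Y,U$ be Hilbert spaces, $F=0$, $B$ admissible with $p=2$, and $T>T_2$. There are $C$ and a finite rank operator $G$ with the following property. Let $n\ge1$ and $\tau=T/n$, and suppose that $w^0,\dots,w^n\in Y$ satisfy
\[
\bar w^k:=\tfrac12(w^k+w^{k+1})\in\cD(A^*),\qquad w^{k+1}-w^k=\tau A^*\bar w^k\qquad(0\le k<n).
\]
Then
\[
|w^0|^2\le C\tau\sum_{k=0}^{n-1}\big(|B^*\bar w^k|^2+|G\bar w^k|^2+|w^{k+1}-w^k|^2\big).
\]
If the system is exactly controllable at some time less than $T$, one can take $G=0$.
\end{proposition}

The last term accounts for the frequencies that the scheme does not resolve. For skew-adjoint $A$, uniform estimates on filtered data are proved in \cite{EZZ}, and with the sharp time in \cite{EZ}. Here $A$ is an arbitrary generator.

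\begin{proof}
Take $P_\pm$ and $G$ from Theorem \ref{adm}. Put
\[
v_\pm^k=(P_\pm w^k,w^k),\qquad Q(\phi)=((P_++P_-)\phi,\phi),\qquad R_k=|B^*\bar w^k|^2+|G\bar w^k|^2.
\]
We have $v_\pm^{k+1}-v_\pm^k=2\tau\re(P_\pm\bar w^k,A^*\bar w^k)$, so (7) gives $\pm T(v_\pm^{k+1}-v_\pm^k)\ge\tau(Q(\bar w^k)-R_k)$. Set $H_k=(T-k\tau)v_+^k-k\tau v_-^k$ and $s_k=(k+\frac12)\tau$. By the parallelogram law,
\begin{align*}
H_{k+1}-H_k&=(T-s_k)(v_+^{k+1}-v_+^k)-s_k(v_-^{k+1}-v_-^k)-\tfrac\tau2\big(Q(w^k)+Q(w^{k+1})\big)\\
&\ge-\tau R_k-\tfrac\tau4Q(w^{k+1}-w^k).
\end{align*}
Sum over $k$, and use $H_n\le0$ and $H_0=T(P_+w^0,w^0)$.
\end{proof}

\section{Proofs of the main results}

Write $X=Y^*$. For a compact operator $G$ on $X$, let $\cC(t)=(B(T-t)^*,G)$. This operator takes values in $Z=U^*\times X$, normed by $|(v,\phi)|^q=|v|^q+|\phi|^q$. We shall compare each assertion with the estimate
\begin{equation}\label{E}
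|w_0|^q\le C\int_0^T|\cC(t)w(t)|^q\,dt,\qquad\forall\,w_0\in X.
\end{equation}
For $G=0$, this is the usual dual form of exact controllability.

\subsection{Preliminary lemmas}

The first two lemmas are standard compactness arguments; compare \cite{LLZ2,DO}.

\begin{lemma}\label{aug}
In the settings of Theorems \ref{main} and \ref{adm}, assertion {\rm(4)} holds if and only if \eqref{E} holds for some compact $G$. In that case \eqref{E} holds with a finite rank $G$.
\end{lemma}

\begin{proof}
If $w_0^n\rightharpoonup0$, then $Gw^n(t)\to0$ boundedly for each $t$. Since $X$ is reflexive, the map $w_0\mapsto Gw$ is compact from $X$ to $L^q(0,T;X)$. So \eqref{E} implies (4).

Assume (4), and put $\Lambda w_0=B(T-\cdot)^*w$. Applying (4) to differences shows that every bounded sequence with $\Lambda w_0^n\to0$ has a convergent subsequence. Hence $\ker\Lambda$ is finite dimensional. Let $G$ now be a bounded projection onto $\ker\Lambda$. If \eqref{E} failed for this $G$, we would obtain a limit $w_0$ with $|w_0|=1$, $\Lambda w_0=0$ and $Gw\equiv0$. But then $w_0=Gw(0)=0$.
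\end{proof}

\begin{lemma}\label{pert}
In the setting of Theorem \ref{main}, the validity of \eqref{E} does not depend on $q\in[1,\infty)$. Under {\rm(H)}, assertion {\rm(4)} is unchanged when $F,B$ are replaced by $F_0,B_0$.
\end{lemma}

\begin{proof}
The first claim follows from H\"older's inequality and the bound $|\cC(t)w(t)|\le C|w_0|$. For the second, let $w_0^n\rightharpoonup0$. Then $(F(T-t)-F_0)^*w^n(t)$ and $(B(T-t)-B_0)^*w^n(t)$ tend to zero boundedly for a.e.\ $t$. By Duhamel's formula, $w^n(t)-e^{tA_0^*}w_0^n\to0$ uniformly on $[0,T]$. So the two observation maps $X\to L^q(0,T;U^*)$ differ by a compact operator, which can be added to the remainder in (4).
\end{proof}

\begin{lemma}\label{int}
Let $v_\pm\ge0$ be absolutely continuous on $[0,T]$ and let $R\in L^1(0,T)$. If $\pm Tv_\pm'+R\ge v_++v_-$ a.e., then
\[
(T-\sigma)v_+(0)-\sigma v_-(0)\le\int_0^{T-\sigma}R\,dt,\qquad\forall\,\sigma\in[0,T).
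\]
\end{lemma}

\begin{proof}
The function $H(t)=(T-\sigma-t)v_+(t)-(t+\sigma)v_-(t)$ satisfies $H'\ge-R$ on $(0,T-\sigma)$, and $H(T-\sigma)\le0$.
\end{proof}

\subsection{Construction of the stationary norms}

Let $\cA$ generate a $C_0$-semigroup $S(\cdot)$ on $X$, and let $\cC\in\cL(\cD(\cA);Z)$ be admissible. Thus $\Psi\phi=\cC S(\cdot)\phi$ extends to a continuous map from $X$ to $L^q_{\rm loc}([0,\infty);Z)$. We set $\Psi\phi=0$ on $(-\infty,0)$. For $t\ge0$, we have $\Psi\phi(t+\cdot)=\Psi S(t)\phi$ on $(0,\infty)$.

\begin{proposition}\label{core}
Assume that, for some $\ell\in(0,T)$,
\begin{equation}\label{obs}
|\phi|\le C\|\Psi\phi\|_{L^q(0,\ell;Z)},\qquad\forall\,\phi\in X.
\end{equation}
Then there are equivalent norms $|\cdot|_\pm$ on $X$ such that
\[
\pm T\,\partial|\phi|_\pm^q[\cA\phi]+|\cC\phi|^q\ge|\phi|_+^q+|\phi|_-^q,\qquad\forall\,\phi\in\cD(\cA).
\]
If $X,Z$ are Hilbert spaces and $q=2$, they can be chosen to be Hilbert norms.
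\end{proposition}

The idea is to measure, on a sliding window, how far the signal $\Psi\phi$ with its zero past is from a true output. Such residuals are used in fault detection \cite{CW}. The optimization over past signals in Step 2 is modelled on the storage functions of Willems \cite{Wi}.

\begin{proof}
Fix $L\in(\ell,T)$. For $g\in L^q_{\rm loc}(\R;Z)$ and $s\in\R$, put
\[
d_s(g)=\inf_{\psi\in X}\|g(\cdot-s)-\Psi\psi\|_{L^q(0,L;Z)}.
\]
This is a seminorm in $g$, and it is continuous in $s$. Moreover,
\[
d_s(g)\le\|g\|_{L^q(-s,L-s;Z)},\qquad d_s(g(\cdot+t))=d_{s-t}(g).
\]
We have $d_s(\Psi\phi)=0$ for $s\ge L$, because the window $(-s,L-s)$ then lies in $(-\infty,0)$. We also have $d_s(\Psi\phi)=0$ for $s\le0$, as is seen by taking $\psi=S(-s)\phi$. Define
\[
E(\phi)=\int_\R d_s(\Psi\phi)^q\,ds=\int_0^Ld_s(\Psi\phi)^q\,ds .
\]

{\bf Step 1.} We show that $C^{-1}|\phi|^q\le E(\phi)\le C|\phi|^q$. The upper bound follows from admissibility.

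For the lower bound, put $g=\Psi\phi$ and $\e=L-\ell$, and fix an integer $n$ with $n\e\ge L+\e$. Since
\[
\int_L^{L+\e}\sum_{j=0}^nd_{s-j\e}(g)^q\,ds\le E(\phi),
\]
there is $s_0\in[L,L+\e]$ such that the points $s_j=s_0-j\e$ satisfy $d_{s_j}(g)^q\le E(\phi)/\e$ for $0\le j\le n$. Let $W_j=(-s_j,L-s_j)$ and $m_j=\|g\|_{L^q(W_j;Z)}$. Then $m_0=0$, and the windows $W_0,\dots,W_n$ cover $(0,L)$.

The initial segment of $W_{j+1}$ of length $\ell$ is contained in $W_j$. Given $\psi\in X$, put $\gamma=\|g(\cdot-s_{j+1})-\Psi\psi\|_{L^q(0,L;Z)}$. Then $\|\Psi\psi\|_{L^q(0,\ell;Z)}\le m_j+\gamma$, so $|\psi|\le C(m_j+\gamma)$ by \eqref{obs}. Admissibility now gives $m_{j+1}\le C(m_j+\gamma)$. Taking the infimum over $\psi$, we get
\[
m_{j+1}\le C\big(m_j+d_{s_{j+1}}(g)\big).
\]
By induction, $m_j\le CE(\phi)^{1/q}$ for all $j\le n$. One more use of \eqref{obs} proves the lower bound.

{\bf Step 2.} We define the norms. Choose $\eta>0$ with $L+5\eta\le T(1-\eta)$. Let $\rho_\pm\ge0$ be Lipschitz functions on $\R$, supported in $[-1,L+1]$, with
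\[
\rho_+(s)=s+2\eta,\qquad\rho_-(s)=L-s+2\eta\qquad\text{for }0\le s\le L.
\]
Let $\mathcal P$ be the space of compactly supported $h\in L^q(\R;Z)$ that vanish on $(0,\infty)$. Put
\[
I_\rho(g)=\int_\R\rho(s)\,d_s(g)^q\,ds,\qquad m(h)=\int_{-\infty}^0e^r|h(r)|^q\,dr .
\]
For $h\in\mathcal P$ and $s\le L+1$,
\[
|d_s(h+\Psi\phi)-d_s(\Psi\phi)|^q\le d_s(h)^q\le e^{L+1}m(h).
\]
Also, for every $\delta>0$ there is $C_\delta$ such that $|x^q-y^q|\le\delta y^q+C_\delta|x-y|^q$ for $x,y\ge0$. Hence there is $K>0$ such that, for all $\phi\in X$ and $h\in\mathcal P$,
\begin{equation}\label{star}
|I_\rho(h+\Psi\phi)-I_\rho(\Psi\phi)|\le\eta E(\phi)+Km(h),\qquad\rho\in\{\rho_+,\rho_-,\rho_+',\rho_-'\}.
\end{equation}
Define
\[
V_+(\phi)=\sup_{h\in\mathcal P}\big[I_{\rho_+}(h+\Psi\phi)-Km(h)\big],\qquad
V_-(\phi)=\inf_{h\in\mathcal P}\big[I_{\rho_-}(h+\Psi\phi)+Km(h)\big].
\]
By \eqref{star} and the choice $h=0$, we have $0\le\pm\big(V_\pm(\phi)-I_{\rho_\pm}(\Psi\phi)\big)\le\eta E(\phi)$. Therefore
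\begin{equation}\label{bounds}
V_\pm\ge\eta E,\qquad V_++V_-\le(L+5\eta)E\le T(1-\eta)E.
\end{equation}

The function $V_+$ is a supremum of convex functions, and $V_-$ is the partial infimum of a jointly convex function. So both are convex. Both are absolutely homogeneous of degree $q$. By \eqref{bounds} and Step 1, $V_\pm^{1/q}$ are equivalent norms on $X$.

In the Hilbert case with $q=2$, the two brackets are quadratic forms in $(\phi,h)$. Since $(h_1,h_2)\mapsto(h_1+h_2,h_1-h_2)$ is a bijection of $\mathcal P^2$, the functions $V_\pm$ inherit the parallelogram law.

{\bf Step 3.} We prove the inequalities. Fix $\phi\in X$ and $h\in\mathcal P$, and put $g=h+\Psi\phi$ and $w(t)=S(t)\phi$. For $t\ge0$,
\[
g(\cdot+t)=h_t+\Psi w(t),\qquad\text{where } h_t=\chi_{(-\infty,0)}\,g(\cdot+t)\in\mathcal P.
\]
The functions
\[
I_{\rho_\pm}(g(\cdot+t))=\int_\R\rho_\pm(s+t)\,d_s(g)^q\,ds,\qquad m(h_t)=\int_{-\infty}^te^{r-t}|g(r)|^q\,dr
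\]
are locally absolutely continuous in $t$. Their derivatives are $I_{\rho_\pm'}(g(\cdot+t))$ and $|g(t)|^q-m(h_t)$, respectively.

Set $\Phi_\pm(t)=I_{\rho_\pm}(h_t+\Psi w(t))\mp Km(h_t)$. Since $\rho_\pm'=\pm1$ on $(0,L)$, we have $I_{\rho_\pm'}(\Psi w(t))=\pm E(w(t))$. So \eqref{star} and \eqref{bounds} give, for a.e.\ $t>0$,
\begin{align*}
\pm\Phi_\pm'(t)&=\pm I_{\rho_\pm'}(h_t+\Psi w(t))+Km(h_t)-K|g(t)|^q\\
&\ge(1-\eta)E(w(t))-K|\Psi\phi(t)|^q\\
&\ge T^{-1}(V_++V_-)(w(t))-K|\Psi\phi(t)|^q .
\end{align*}
The last expression does not depend on $h$. By definition, $\Phi_+(t)\le V_+(w(t))$ and $\Phi_-(t)\ge V_-(w(t))$, while $\sup_h\Phi_+(0)=V_+(\phi)$ and $\inf_h\Phi_-(0)=V_-(\phi)$. Integrating in time and then optimizing over $h$, we obtain
\[
\pm\big(V_\pm(w(t))-V_\pm(\phi)\big)\ge\int_0^t\Big[T^{-1}(V_++V_-)(w(r))-K|\Psi\phi(r)|^q\Big]dr .
\]
If $\phi\in\cD(\cA)$, the integrand is continuous and $w(t)=\phi+t\cA\phi+o(t)$. Divide by $t$ and let $t\downarrow0$. The proposition follows with $|\cdot|_\pm^q=V_\pm/(KT)$.
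\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Theorem \ref{known} and Lemma \ref{aug}, it suffices to prove that each new assertion is equivalent to \eqref{E} with the same $G$. For (6)--(8), Lemma \ref{pert} lets us assume $F\equiv F_0$ and $B\equiv B_0$, and for (7) and (8) it lets us take $q=2$. In these cases we write $\cA=A_0^*$, $S(t)=e^{t\cA}$ and $\cC=(B_0^*,G)$.

\medskip
\noindent{\bf Assertion (5).} Lemma \ref{int} with $\sigma=0$ shows that (5) implies \eqref{E}. Conversely, assume \eqref{E}. We first show, as in \cite{LW}, that
\begin{equation}\label{left}
|w_0|\le C|w(t)|,\qquad0\le t\le T.
\end{equation}
Splitting the integral in \eqref{E} at $\e$ gives $|w_0|^q\le C\e|w_0|^q+C|w(\e)|^q$, with $C$ independent of $\e$. Duhamel's formula gives $|w(t+\e)-e^{\e A^*}w(t)|\le C\e|w(t)|$. Taking $t=0$, we see that $e^{\e A^*}$ is bounded below, uniformly for small $\e$. Hence $|w(t)|\le C|w(t+\e)|$ for small $\e$ and all $t\le T-\e$, and \eqref{left} follows by iteration.

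Put $R(t)=|\cC(t)w(t)|^q$. Since $R\le C|w_0|^q$, we can fix $\e>0$ such that $E_0=\int_\e^{T-\e}R\,dr$ is comparable to $|w_0|^q$. Define
\begin{align*}
v_+(t)&=\int_\e^{T-\e}\big(\tfrac\e2+t-r\chi_{\{r<t\}}\big)R(r)\,dr,\\
v_-(t)&=\int_\e^{T-\e}\big(\tfrac\e2+r-t+(T-r)\chi_{\{r<t\}}\big)R(r)\,dr .
\end{align*}
Both weights are at least $\e/2$, and their sum is at most $T$. Moreover $\pm v_\pm'\ge E_0-TR$ a.e. Thus
\[
\pm Tv_\pm'+T^2R\ge v_++v_-.
\]
By \eqref{left}, $(v_\pm(t)/T^2)^{1/q}$ defines a norm $N_{\pm,t}$ on the subspace $X_t=\{w(t):w_0\in X\}$, and $C_1^{-1}|\psi|\le N_{\pm,t}(\psi)\le C_1|\psi|$ with $C_1$ independent of $t$. The formula
\[
|\phi|_{\pm,t}=\inf_{\psi\in X_t}\big(N_{\pm,t}(\psi)+C_1|\phi-\psi|\big)
\]
extends it to $X$ with the same bounds. This proves (5).

\medskip
\noindent{\bf Assertions (6) and (7).} Assume \eqref{E}. Since $\int_\ell^T|\cC w|^q\,dt\le C(T-\ell)|w_0|^q$, estimate \eqref{obs} holds for $\ell$ close to $T$. Proposition \ref{core} then gives (6). In the Hilbert case it gives (7), which is (6) for $q=2$ and $|\phi|_\pm^2=(P_\pm\phi,\phi)$.

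Conversely, assume (6) and let $w_0\in\cD(\cA)$. The functions $v_\pm=|w|_\pm^q$ are Lipschitz on $[0,T]$, with right derivatives $\partial|w|_\pm^q[\cA w]$. Lemma \ref{int} with $\sigma=0$ and a density argument give \eqref{E}.

\medskip
\noindent{\bf Assertion (8).} The proof that (8) implies \eqref{E} is that of \cite{BZ,Mi05}. Let $w_0\in\cD(\cA)$ with $|w_0|_*=1$, and put $\gamma=\|\cC w\|_{L^2(0,T;Z)}$. By \eqref{cons}, $\big||w(t)|_*^2-1\big|\le C\gamma$ on $[0,T]$. Let $\theta(t)=\sin(\pi t/T)$ on $[0,T]$ and $\theta=0$ elsewhere, so that $(\partial_t-\cA)(\theta w)=\theta'w$. Apply \eqref{res} to the Fourier transform of $\theta w$. Plancherel's theorem yields
\[
\Big(\int_0^T\theta^2|w|_*^2\,dt\Big)^{1/2}\le\mu\Big(\int_0^T\theta'^2|w|_*^2\,dt\Big)^{1/2}+C\gamma .
\]
As $\gamma\to0$, this inequality tends to $1\le\pi\mu/T$, which is false. So $\gamma$ is bounded below, and \eqref{E} follows.

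Conversely, assume \eqref{E}. Choose $\ell$ as above, and $L>\ell$, $\e>0$ with $L+\e<T$. With $d_s$ and $E$ as in the proof of Proposition \ref{core}, put $|\phi|_*^2=E(\phi)$. By Step 1 of that proof, this is an equivalent Hilbert norm. The space $\{\Psi\psi:\psi\in X\}$ is closed in $L^2(0,L;Z)$ by \eqref{obs}. Let $\Pi$ be the orthogonal projection onto its orthogonal complement, so that $d_s(g)=\|\Pi g(\cdot-s)\|_{L^2(0,L;Z)}$.

To prove \eqref{res}, let $\phi\in\cD(\cA)$ and $\xi\in\R$, and set
\[
g(r)=\Psi\phi(r)-e^{i\xi r}(1-r/\e)\chi_{(0,\e)}(r)\,\cC\phi .
\]
The jumps at $r=0$ cancel. So $g\in H^1_{\rm loc}(\R;Z)$, and
\[
g'-i\xi g=\Psi(\cA-i\xi)\phi+\e^{-1}e^{i\xi r}\chi_{(0,\e)}\,\cC\phi .
\]
The function $f(s)=e^{i\xi s}\Pi g(\cdot-s)$ takes values in $L^2(0,L;Z)$, is of class $H^1$, and vanishes outside $(-\e,L)$. Its derivative is $f'(s)=-e^{i\xi s}\Pi(g'-i\xi g)(\cdot-s)$. Poincar\'e's inequality gives
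\[
\Big(\int_\R d_s(g)^2\,ds\Big)^{1/2}\le\frac{L+\e}{\pi}\Big(\int_\R d_s(g'-i\xi g)^2\,ds\Big)^{1/2}.
\]
Since $\int_\R d_s(k)^2\,ds\le L\|k\|^2_{L^2(\R;Z)}$, the terms containing $\cC\phi$ contribute at most $C|\cC\phi|$, uniformly in $\xi$. This is \eqref{res} with $\mu=(L+\e)/\pi$.

To prove \eqref{cons}, note first that $\Pi$ is bounded on $L^\infty(0,L;Z)$. Indeed, $f-\Pi f=\Psi\psi$ with $|\psi|\le C\|f\|_{L^2}$ by \eqref{obs}, and $\cC$ is bounded. Now let $g=\Psi\phi$ and $k=\chi_{(0,t)}g$, where $0<t<1$. Then $g-k$ is a translate of $\Psi S(t)\phi$. Hence
\begin{align*}
E(\phi)-E(S(t)\phi)&=\int_\R\big(d_s(g)^2-d_s(g-k)^2\big)\,ds\\
&=\re\int_{-t}^{L}\big(\Pi(2g-k)(\cdot-s),\,k(\cdot-s)\big)_{L^2(0,L;Z)}\,ds .
\end{align*}
The modulus of the right-hand side is at most $C|\phi|\int_0^t|\cC S(r)\phi|\,dr$. For $\phi\in\cD(\cA)$, dividing by $t$ and letting $t\downarrow0$ gives \eqref{cons}. \qed

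\begin{remark}
For an exactly controllable autonomous system, the inner product just constructed is explicit. With $\Gamma_t=\int_0^te^{rA_0}B_0B_0^*e^{rA_0^*}dr$, computing $\Pi$ gives
\[
|\phi|_*^2=\int_0^L\Big(\big(\Gamma_{L-s}-\Gamma_{L-s}e^{sA_0^*}\Gamma_L^{-1}e^{sA_0}\Gamma_{L-s}\big)\phi,\phi\Big)\,ds .
\]
\end{remark}

\subsection{Proofs of Theorems \ref{adm} and \ref{one}}

\begin{proof}[Proof of Theorem \ref{adm}]
Up to time reversal, the map $u\mapsto y(T)$ is the adjoint of $\Lambda:w_0\mapsto B^*w\in L^q(0,T;U^*)$. By the closed range theorem, its range has finite codimension if and only if $\Lambda$ has closed range and finite dimensional kernel. By Peetre's lemma \cite{Pe}, this is equivalent to (4). So (2), (4) and \eqref{E} with some compact $G$ are equivalent at each time.

If $T>T_p$, Lemma \ref{aug} gives \eqref{obs} for some $\ell<T$, with $\cC=(B^*,G)$ and $G$ of finite rank. Proposition \ref{core} then gives (6), and (7) in the Hilbert case.

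Conversely, assume (6) or (7). For $w_0\in\cD(A^*)$, apply Lemma \ref{int} to $v_\pm=|w|_\pm^q$. Choose $\sigma>0$ so small that $(T-\sigma)|\cdot|_+^q-\sigma|\cdot|_-^q\ge c|\cdot|^q$ for some $c>0$. By density, \eqref{E} holds at time $T-\sigma$. Hence $T>T_p$.

The same argument applies with $G=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
Clearly $T_1\le T_p$. Suppose that the states reachable at time $T_0$ with $L^1$ controls form a space of finite codimension, and let $T>T_0$. Let $G$ be the orthogonal projection onto a finite dimensional complement of that space. Put $\cC=(B^*,G)$ and $S(t)=e^{tA^*}$. The map $(u,z)\mapsto y(T_0)+Gz$ sends $L^1(0,T_0;U)\times Y$ onto $Y$. By the open mapping theorem,
\begin{equation}\label{sup}
|\phi|\le C\max_{0\le t\le T_0}|\cC S(t)\phi|,\qquad\forall\,\phi\in Y.
\end{equation}
After complexification if necessary, fix a nonzero $\theta\in C_c^\infty(0,T-T_0)$. For $\xi\in\R$ and $0\le t\le T_0$, put
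\[
\phi_\xi=\int\theta(r)e^{-i\xi r}S(r)\phi\,dr,\qquad H(t,\xi)=\int_0^T\theta(r-t)e^{-i\xi r}\cC S(r)\phi\,dr .
\]
Then $\cC S(t)\phi_\xi=e^{i\xi t}H(t,\xi)$. By \eqref{sup} and Sobolev's inequality in $t$,
\[
|\phi_\xi|^2\le C\int_0^{T_0}\big(|H(t,\xi)|^2+|\partial_tH(t,\xi)|^2\big)\,dt .
\]
Integrating in $\xi$ and using Plancherel's theorem on both sides, we find
\[
\int|\theta(r)|^2|S(r)\phi|^2\,dr\le C\int_0^T|\cC S(r)\phi|^2\,dr .
\]
Since $e^{TA}$ is onto, $|\phi|\le C|S(T)\phi|\le C|S(r)\phi|$ for $0\le r\le T$. So \eqref{E} holds at time $T$ for $q=2$, and hence for every $q\in[1,\infty)$ by Lemma \ref{pert}. Thus $T_p\le T$, and therefore $T_p\le T_1$. The last claim follows from Theorem \ref{adm}.
\end{proof}

\end{document}
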